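# Best Possible Rates for the Distance Between Kernel and Empirical Distribution Functions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how close a kernel distribution function estimator $\hat F_n$ can stay to the empirical distribution function $F_n$ when the observations may be any sequence whose mass does not escape to infinity. Let the kernel be nondegenerate with compact support and mean zero, and let the bandwidth be $n^{-\alpha}$. For $1/2\le\alpha<3/5$ the best possible order of $\|\hat F_n-F_n\|_\infty$ is $(\log n)/n$ for every such kernel. For $3/5<\alpha<1$ it is still $(\log n)/n$ if the kernel has a density, but it drops to $1/n$ if the kernel is arithmetic. In the $L_1$ norm, $O(1/n)$ is attainable for every such kernel when $1/2<\alpha<1$.

## 1. Introduction

Let $F_n$ be the empirical distribution function of $x_1,\ldots,x_n$, and let

$$\hat F_n(x)=\frac1n\sum_{i=1}^nK\left(\frac{x-x_i}{b_n}\right),\tag{1.1}$$

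where the kernel $K$ is a distribution function and $b_n>0$. For independent observations, Boos (1986) gave conditions under which $a_n\|\hat F_n-F_n\|\to0$ wp1 in the sup-norm and the $L_1$ norm. Further upper bounds are due to Yukich (1989), Fernholz (1991), and Giné and Nickl (2009).

Boos leaves $a_n$ free, admits discrete kernels and random bandwidths, and in his last application asks for $a_n=n$. How large could $a_n$ be if the observations were as favorable as possible? We allow any infinite sequence, dependent or designed, whose mass does not escape to infinity. For $b_n=n^{-\alpha}$ and a nondegenerate kernel with compact support and mean zero, the best orders of $\|\hat F_n-F_n\|_\infty$ are as follows.

| | $0<\alpha<\frac12$ | $\frac12\le\alpha<\frac35$ | $\frac35<\alpha<1$ |
|---|---|---|---|
| $K$ has a density | $n^{-2\alpha}$ | $(\log n)/n$ | $(\log n)/n$ |
| $K$ is arithmetic | $n^{-2\alpha}$ | $(\log n)/n$ | $1/n$ |

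An entry means that some sequence achieves $O(\cdot)$ and none achieves $o(\cdot)$. A kernel is *arithmetic* if it is carried by the integer multiples of one number. The main result is the change at $\alpha=3/5$.

The closest earlier result is the theorem of Schmidt (1972) that $\|F_n-F\|_\infty\ge c(\log n)/n$ infinitely often for every fixed continuous $F$. Our target $\hat F_n$ moves with the data, and the last entry of the table shows that this can remove the logarithm.

A second relative is the problem of de Bruijn and Erdős (1949) on keeping all spans of $r$ consecutive gaps nearly equal; see Clément and Steinerberger (2025). As I recall it, Korsky (2026) treats that problem by comparing counts at nearby times and then applying a discrepancy bound. Theorem 2 shares this idea but uses none of his results. In that problem every span is compared with one common value, whereas here each part of the line is compared only with its neighbors.

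Section 2 contains the theorems and proofs, and Section 3 gives some consequences.

## 2. Main Results

Write $N_n=nF_n$, and let $N_n(I)$ be the number of $x_1,\ldots,x_n$ in an interval $I=(x,y]$. Put $K_bG(x)=\int G(x-by)\,dK(y)$ and

$$D_n=n\|\hat F_n-F_n\|_\infty=\|K_{b_n}N_n-N_n\|_\infty .$$

The letters $c$ and $C$ denote positive constants which may change from line to line. We use three conditions.

(T) Some bounded interval contains a fixed positive fraction of $x_1,\ldots,x_n$ for infinitely many $n$.

(C) $K$ has compact support, mean zero, and variance $\sigma^2>0$.

(F) $F$ has a density $f$ which is Lipschitz, and hence bounded, on $(-\infty,\infty)$.

Condition (T) holds whenever $F_n$ converges weakly to a distribution function. Letting $x$ increase to the smallest observation in (1.1) shows that under (C)

$$D_n\ge K(0-)>0 .\tag{2.1}$$

Schmidt's theorem provides an absolute $c_0>0$ such that any $y_1,\ldots,y_\ell$ in $[0,1]$ satisfy

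$$\max_{k\le\ell}\ \sup_{0\le y\le1}\big|\#\{i\le k:y_i\le y\}-ky\big|\ge c_0\log\ell .$$

We use it in the following form.

**LEMMA 1.** Suppose that $(x,x+h]$ contains $\ell\ge1$ of $x_1,\ldots,x_n$, and that each $N_k$, $k\le n$, is within $A$ of some affine function on $[x,x+h]$. Then $2A\ge c_0\log\ell$.

PROOF. For $0\le y\le1$ and $k\le n$,

$$\big|N_k(x+yh)-N_k(x)-y[N_k(x+h)-N_k(x)]\big|\le2A .$$

Apply Schmidt's theorem to the $\ell$ points, rescaled and taken in order of arrival. ∎

Call $K$ *spread out* if some convolution power of it has a nonzero absolutely continuous part. For these kernels no regularity of the bandwidths is needed.

**THEOREM 1.** Let $K$ be spread out and let $b_1,\ldots,b_n\ge b$. Let $m$ be the largest number of $x_1,\ldots,x_n$ in an interval of length $b$. Then, with constants depending only on $K$,

$$\max_{k\le n}D_k\ge c\log m-C .\tag{2.2}$$

In particular, if (T) holds and $b_n\ge n^{-\alpha}$ for all large $n$, where $0<\alpha<1$, then $\limsup D_n/\log n>0$.

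PROOF. Approximating the absolutely continuous part in $L_1$, we can write some power $K^{*q}$ as $\psi(x)dx+R$. Here $\psi$ is smooth with compact support, and the signed measure $R$ has total variation less than one. Let $U=\sum_{i\ge0}R^{*i}$, and let a subscript $a=b_k$ denote dilation by $a$. Then

$$N_k=U_a*(N_k-K_a^{q}N_k)+U_a*\psi_a*N_k .$$

The first term is at most $q\|U\|D_k$ in absolute value. An interval of length $a$ contains at most $2ma/b$ points, so the second term has second derivative bounded by $Cm/(ab)\le Cm/b^2$.

Thus $N_k$ is within $C(D_k+1)$ of an affine function on every interval of length $bm^{-1/2}$. One such interval contains at least $m^{1/2}/2$ of $x_1,\ldots,x_n$, and Lemma 1 gives (2.2). For the last assertion take $b=n^{-\alpha}$ and note that (T) gives $m\ge cn^{1-\alpha}$ infinitely often. ∎

REMARKS. The matching upper bound comes from the classical sequence $v_i$ of van der Corput (1935). Each dyadic interval of length $2^{-s}$ contains $n2^{-s}+O(1)$ of its first $n$ terms. By dyadic decomposition, any interval of length $\lambda$ in $[0,1]$ contains $n\lambda+O(1+\log^+n\lambda)$ of them. Under (C) and (F) we have $\|K_bF-F\|_\infty\le Cb^2$. Hence $x_i=F^{-1}(v_i)$ satisfies $F_n\to F$ and, for arbitrary bandwidths,

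$$D_n\le C\big(1+\log^+(nb_n)+nb_n^2\big).\tag{2.3}$$

The next theorem drops all smoothness of $K$. Its place is taken by the steady decrease of the bandwidth.

**THEOREM 2.** Suppose that (T) and (C) hold and $b_n=n^{-\alpha}$.

(a) If $0<\alpha<1/2$, then $\limsup D_n/n^{1-2\alpha}>0$.

(b) If $1/2\le\alpha<3/5$, then $\limsup D_n/\log n>0$.

The proof needs two lemmas. The first is a standard Fourier division argument, as in Shapiro (1968).

**LEMMA 2.** Under (C) there is a smooth, rapidly decreasing probability density $g$ with the following property. If $b/2\le b_j\le2b$, then $u_j(x)=\sum_{i\le j}b^{-1}g((x-x_i)/b)$ satisfies $\|u_j'\|_\infty\le CD_j/b^2$.

PROOF. We may take $b=1$. Let $\kappa(t)=\int e^{-ity}dK(y)$. The function $(1-\kappa(t))/t^2$ is smooth and has no zero on some interval $[-2t_0,2t_0]$. Choose $g$ with smooth Fourier transform $\hat g$ supported in $[-t_0,t_0]$, for example a normalized squared modulus of a band-limited Schwartz function.

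For $1/2\le a\le2$, the function $t^2\hat g(t)/(1-\kappa(at))$ is the transform of a function $h_a$ with $\|h_a\|_1\le C$. Finally, $u_j'=g''*N_j=h_{b_j}*(K_{b_j}N_j-N_j)$. ∎

We shall combine this with the elementary bound

$$\|u\|_\infty^2\le\|u'\|_\infty\int u\qquad(u\ge0).\tag{2.4}$$

**LEMMA 3.** Assume (C), let $b_j=j^{-\alpha}$ with $1/2\le\alpha<3/5$, and put $\delta=(3-5\alpha)/10$. There are $k_0$ and $C$, depending only on $K$ and $\alpha$, such that the following holds for $k\ge k_0$. Suppose that

$$D=1+\max_{k/2\le j\le2k}D_j\le k^\delta ,$$

and that every interval of length $b_k$ contains at most $M$ of $x_1,\ldots,x_k$, where $k^{1-\alpha}\le M\le k$. Then $N_k$ is within $CD$ of an affine function on every closed interval of length $k^\delta b_k/M$.

PROOF. Take $b_k$ as the unit of length, so that the bandwidth at time $j$ is $\beta_j=(k/j)^\alpha$. Put the origin at the left end of the given interval. Set

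$$\eta=k^{-\delta},\qquad\varepsilon=\eta^{-2}M^{-1/2},\qquad r=\lceil1/\delta\rceil,\qquad e_s=\max(D,\eta^sM).$$

Then $\varepsilon\to0$ as $k\to\infty$, $D\eta\le1$, $e_0=M$, and $e_r=D$. The choice of $\delta$ gives

$$k\le\eta^5M^{5/2}.\tag{2.5}$$

Let $u_j$ be as in Lemma 2 with $b=1$, and let $\rho=u_k(0)$. We prove by induction on $s=0,\ldots,r$ that

$$\big|N_j(I)-\rho|I|\big|\le C_s(\eta M|I|+e_s)\tag{2.6}$$

whenever $|\beta_j-1|\le(r-s)\varepsilon$ and $I$ lies within distance $(r-s+1)M^{1/2}$ of the origin. The case $s=r$, $j=k$, $I=(0,x]$ with $x\le1/(\eta M)$ proves the lemma. All the times involved satisfy $|j-k|\le C\varepsilon k$, so they lie in $[k/2,2k]$ for large $k$.

*The case $s=0$.* We have $\|u_k\|_\infty\le CM$. The function $u_j-u_k$ has one sign and integral $j-k$. By Lemma 2, (2.4) and (2.5),

$$\|u_j-u_k\|_\infty\le C(D\varepsilon k)^{1/2}\le C\eta M .$$

Hence $\|u_j\|_\infty\le CM$. Since $g$ is bounded below on some interval, each unit interval contains at most $CM$ of $x_1,\ldots,x_j$. It follows that $N_j(I)=\int_Iu_j+O(M)$.

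For $|x|\le(r+1)M^{1/2}$, Lemma 2 also gives $|u_k(x)-\rho|\le CDM^{1/2}\le C\eta M$. This proves (2.6) for $s=0$.

*The step from $s$ to $s+1$.* Put $R=\max(1,\eta e_sM^{-1/2})$. Then

$$R=o(M^{1/2}),\qquad \frac{e_s}{R\varepsilon}\le\eta M,\qquad DR^2\le e_{s+1}.\tag{2.7}$$

Run a random walk from zero with step distribution $K$ until it leaves $(-R,R)$, and call its final position $Z$. Then $R\le|Z|\le CR$. By Wald's identity the expected number of steps is $EZ^2/\sigma^2\le CR^2$. Each step changes the expected count of a translated interval by at most $2D$. So for every $i\in[k/2,2k]$,

$$|EN_i(I-\beta_iZ)-N_i(I)|\le CDR^2 .\tag{2.8}$$

Let $j$ and $I$ be admissible for $s+1$. For $t\in[\beta_j-\varepsilon,\beta_j]$, let $i(t)$ be the last time at which the bandwidth is at least $t$. Put $j^+=i(\beta_j-\varepsilon)$. Then $j\le i(t)\le j^+$, $|\beta_{i(t)}-t|\le C/k$, and $j^+$ is admissible for $s$.

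Let $I^+$ be $I$ lengthened by $CR/k$ at each end. Counts increase with time, so (2.8) gives

$$N_j(I)\le N_{i(t)}(I)\le EN_{j^+}(I^+-tZ)+CDR^2 .\tag{2.9}$$

Now average over $t$. Given $Z$, the shift $tZ$ is uniform on an interval $J$ of length at least $R\varepsilon$. By Fubini's theorem, (2.6) and (2.7),

$$\frac1\varepsilon\int N_{j^+}(I^+-tZ)\,dt=\int_{I^+}\frac{N_{j^+}(x-J)}{|J|}\,dx\le|I^+|(\rho+2C_s\eta M).$$

The intervals $x-J$ are admissible for $s$ because $R=o(M^{1/2})$. Replacing $|I^+|$ by $|I|$ costs at most $CRM/k\le CR$. With (2.7) and (2.9), this is the upper bound in (2.6) for $s+1$.

For the lower bound take $t\in[\beta_j,\beta_j+\varepsilon]$, let $i(t)\le j$ be the first time at which the bandwidth is at most $t$, and put $j^-=i(\beta_j+\varepsilon)$. Let $I^-$ be $I$ shortened by $CR/k$ at each end, possibly to the empty set. Then

$$N_j(I)\ge EN_{j^-}(I^--tZ)-CDR^2,$$

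and the same averaging completes the step. ∎

PROOF OF THEOREM 2. (a) Take $b=b_n$ in Lemma 2. By (T), $\|u_n\|_\infty\ge cn$ infinitely often. For these $n$, (2.4) gives $c^2n^2\le CnD_n/b_n^2$.

(b) Suppose that $D_n=o(\log n)$. Then the hypothesis $D\le k^\delta$ of Lemma 3 holds for all large $k$. Let $m_n$ be the largest value of $N_n(I)$ with $|I|=b_n$. By (T) there are arbitrarily large $n$ with $m_n\ge cnb_n$. For such an $n$ put

$$p=\max(n,2m_n/b_n)\le Cm_n/b_n,\qquad h=n^{\delta/2}/p\le b_n .$$

For $k\le n$ we may take $M=\min(k,pb_k)$ in Lemma 3. The resulting length $k^\delta b_k/M$ is at least $h$. Indeed, if $k\ge n^{1/2}$ it is at least $k^\delta/p$, and if $k<n^{1/2}$ it is at least $b_k/k\ge n^{-4/5}$.

The finitely many $k$ not covered by Lemma 3 have bounded $N_k$. Hence, uniformly in $k\le n$, $N_k$ is within $o(\log n)$ of an affine function on every interval of length $h$. One such interval contains at least $m_nh/(2b_n)\ge cn^{\delta/2}$ of $x_1,\ldots,x_n$. This contradicts Lemma 1. ∎

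The exponent $3/5$ entered only through (2.5). The next theorem shows that it cannot be improved.

**THEOREM 3.** Suppose that (C) and (F) hold, $K$ is arithmetic, and $b_n=n^{-\alpha}$ with $3/5<\alpha<1$. Then there is a sequence with $F_n\to F$ and

$$\|\hat F_n-F_n\|_\infty=O(1/n).\tag{2.10}$$

PROOF. After a change of scale, $K$ is carried by the integers. Call a finite set *balanced at time $n$* if its counts in any two adjacent intervals of length $b_n$ differ by $O(1)$. If $\{x_1,\ldots,x_n\}$ is balanced at time $n$, then for integer $y$

$$N_n(x-yb_n)-N_n(x)+y[N_n(x)-N_n(x-b_n)]=O(y^2).$$

Integrating with respect to $K$ gives (2.10), so it suffices to keep the points balanced.

For $\nu=1,2,4,\ldots$, the terms $x_\nu,\ldots,x_{2\nu-1}$ will be the *layer*

$$F^{-1}\big((i-\tfrac12)/\nu\big),\qquad1\le i\le\nu,\tag{2.11}$$

listed in a suitable order. The earlier layers together have counting function within one of $\nu F$. Since $\nu b_\nu^2\le1$, their union is balanced at all times $\nu\le n<2\nu$. We need therefore consider only the current layer, and only large $\nu$.

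Take $b_\nu$ as the unit of length and put $m=\nu^{1-\alpha}$. The bandwidth at time $n$ becomes $1/\omega_n$, where $\omega_n=(n/\nu)^\alpha\in[1,2]$. The layer has $\int_I\rho+O(1)$ points in any interval $I$, where $\rho(x)=\nu b_\nu f(b_\nu x)$. This function is $O(m)$ and has Lipschitz constant $O(1)$.

Since $\alpha>3/5$, we can fix an integer $r$ with $(1-\alpha)(5+1/r)\le2$. Put $Q=\lceil m^{1/r}\rceil$ and $W_j=Q^{r-j}$ for $0\le j\le r$. Then

$$m\le W_0\le Cm,\qquad QW_0^5\le C\nu^2 .\tag{2.12}$$

Constants below may depend on $r$, but not on $\nu$ or $n$.

*Step 1: splitting a set.* Say that a subset $P$ of the layer has *weight $w$ at level $j$*, where $0\le w\le1$, if

(i) $\#(P\cap I)=\int_Iw\rho+O(1)$ for all intervals with $|I|\le1$;

(ii) in each unit interval, $P$ and $\{w\ne0\}$ are covered by $O(1)$ intervals of length at most $2Q^{-j}$.

The whole layer has weight $1$ at level $0$.

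Fix a smooth $\phi\ge0$, supported in $[-1,1]$, with $\sum_l\phi(t-l)=1$. For a set $S$ of integers write $\phi_S(t)=\sum_{l\in S}\phi(t-l)$.

Given an increasing linear function $t(x)$, label the points of $P$ as follows. In each *zone* $\{l\le t(x)<l+1\}$, go through the points from left to right and keep a running sum of $\phi(t(x)-l)$. Give label $l$ to a point if the integer part of the sum increases there, and label $l+1$ otherwise. Let $P_S$ be the set of points with labels in $S$.

In any subinterval of a zone, the count of $P_S$ differs by less than one from the sum of $\phi_S(t(x))$ over the points of $P$ there. Call the zone a *boundary zone* if $S$ contains exactly one of $l$ and $l+1$. On all other zones there is no error, and $\phi_S(t(x))$ is constant.

We use two kinds of splitting.

(A) $P$ is at level $j$, $t(x)=x/W_j$, and $S$ is arbitrary.

(B) $P$ is at level $j-1$, $t(x)=Q^j\omega x$ with $1\le\omega\le2$, and $S$ is a union of consecutive residue classes mod $Q$.

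In both cases each covering interval in (ii) meets $O(1)$ boundary zones. So on that interval the labelling error and the variation of $\phi_S(t(x))$ are both $O(1)$. Integration by parts in (i) now shows that $P_S$ has weight $w(x)\phi_S(t(x))$, at the same level as $P$.

If $S$ is a single residue class in (B), then $P_S$ is at level $j$. This holds because each covering interval meets $O(1)$ of the intervals $\{|t(x)-l|\le1\}$, $l\in S$.

*Step 2: the order.* Split the layer by (A) with $j=0$, and call the points with a given label a *block of level $0$*. These blocks are listed one after another, in an order to be fixed in Step 4.

A block of level $j-1<r$ whose listing starts at time $n'$ is listed recursively. Split it by (B), with $\omega=\omega_{n'}$, into its $Q$ residue classes, and take these in order. Split each class by (A) according to label into *blocks of level $j$*, and list these one after another. A block of level $r$ is listed in any order.

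At most $2r+1$ splittings are applied in succession, so the constants in (i) and (ii) stay bounded. A block of level $j$ lies in an interval of length $2W_j$. By (ii) it has $O(mQ^{-j}+1)=O(W_j)$ points per unit length, and hence $O(W_j^2)$ points in all.

*Step 3: balance.* Fix $n$ with $\nu\le n<2\nu$. For $1\le i\le r$, let $n_i$ be the starting time of the block of level $i-1$ containing $x_n$, and put $\varepsilon_i=\omega_{n_i}-\omega_n$. Then $|\varepsilon_i|\le CW_{i-1}^2/\nu$. By (2.12),

$$Q^i|\varepsilon_i|\le C\,\frac{Q^{1/2}W_0W_{i-1}^{3/2}}{\nu}\,W_i^{-1/2}\le CW_i^{-1/2}.\tag{2.13}$$

The points of the layer listed so far consist of $O(1)$ points from the current block of level $r$, together with at most $2r+1$ disjoint sets $P_S$. There is one such set for each splitting leading to that block, made up of the pieces already completed. It suffices to show that each is balanced at time $n$.

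The weight of such a set is $w(x)=V(x,\omega_nx)$, where

$$V(x,\theta)=\Lambda(x)\prod_{i=1}^j\pi_i(\theta+\varepsilon_ix),\qquad\pi_i(\theta)=\phi_{S_i}(Q^i\theta),$$

and $\Lambda$ is a product of factors $\phi_{S_i'}(x/W_i)$. There are two cases.

* If the last splitting is of kind (A), the factors of $\Lambda$ have indices $0,\ldots,j$, and every $S_i$ is one residue class. Put $q=1$.
* If it is of kind (B), they have indices $0,\ldots,j-1$. Each $S_i$ with $i<j$ is one class, and $S_j$ consists of $q\le Q$ consecutive classes.

The function $\pi_i$ has period $Q^{1-i}$. When $S_i$ is one class, its $Q$ translates by multiples of $Q^{-i}$ sum to one. Multiplying a function of period $Q^{-i}$ by any translate of $\pi_i$ therefore divides its mean by $Q$. Applying this for $i=1,2,\ldots$ gives

$$\bar V(x):=\int_0^1V(x,\theta)\,d\theta=qQ^{-j}\Lambda(x),$$

whatever the $\varepsilon_i$ may be. In both cases it follows that

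$$|\bar V'(x)|\le C/W_0 .\tag{2.14}$$

Next expand $V_{xx}$ by the product rule. In a given term let $i$ be the largest index of a differentiated factor. By (2.13), each differentiation of a factor of index $i'\le i$ costs at most $CW_{i'}^{-1/2}\le CW_i^{-1/2}$. So the term is $O(1/W_i)$.

For fixed $x$, the term vanishes outside a set of $\theta\in[0,1]$ of measure $O(Q^{-i})$. This is because each of $\pi_1,\ldots,\pi_i$, in the form in which it occurs in the term, is supported on at most two of the $Q$ zones in each of its periods. Since $Q^iW_i=W_0$,

$$\int_0^1|V_{xx}(x,\theta)|\,d\theta\le C/W_0 .\tag{2.15}$$

Put $\beta=1/\omega_n$. Since $V$ has period one in $\theta$,

$$\int_x^{x+\beta}w-\int_{x-\beta}^xw=\int_x^{x+\beta}\big[V(y,\omega_ny)-V(y-\beta,\omega_ny)\big]dy .$$

The integrand differs from $\beta V_x(x,\omega_ny)$ by at most $\int_{x-1}^{x+1}|V_{xx}(z,\omega_ny)|\,dz$. As $\omega_ny$ runs through exactly one period, (2.14) and (2.15) show that the expression equals $\beta^2\bar V'(x)+O(1/W_0)=O(1/m)$.

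On $[x-1,x+1]$ we have $\rho=\rho(x)+O(1)$, with $\rho(x)=O(m)$. By (i), the set is balanced. This proves (2.10).

*Step 4: convergence to $F$.* Return to the original scale. Let $h=\lceil\log\nu\rceil$, and list the blocks of level $0$ by the residues of their labels mod $h$. The first $q$ classes have a periodic weight with mean $q/h$ and period $hW_0b_\nu\to0$. By (i), they put $\nu(q/h)\int_If+o(\nu)$ points in any fixed bounded interval $I$, uniformly in $q$.

So while class number $q+1$ is being listed,

$$N_n(I)=\nu(1+q/h)\int_If+o(\nu).$$

At most $2\nu(1-\int_If)+O(1)$ points lie outside $I$. Hence $n=\nu(1+q/h)+o(\nu)$, and $F_n\to F$. ∎

REMARKS. The exponent has a simple interpretation. A window holds about $m=nb_n$ points. Doubling its count takes at least of order $m^2$ steps, because its neighbors must keep up. During that time the bandwidth shrinks by $m^3/n$ spacings between points. A periodic pattern of amplitude $m$ tolerates an error of $m^{1/2}$ spacings in its period. The two quantities agree when $m=n^{2/5}$, that is, when $\alpha=3/5$.

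The steady decrease of $b_n$ is essential in Theorem 2(b). If instead $b_n=\nu^{-\alpha}$ throughout each range $\nu\le n<2\nu$, then all $\varepsilon_i$ vanish, and the construction gives (2.10) for every $1/2<\alpha<1$.

Two cases are not settled here: arithmetic kernels at $\alpha=3/5$, and kernels which are neither arithmetic nor spread out when $3/5\le\alpha<1$.

We end this section with the $L_1$ norm. A theorem of Halász (1981) implies that $\|F_n-F\|_1\ge c(\log n)^{1/2}/n$ infinitely often when $F$ has a bounded density. Unlike Schmidt's bound, this does not carry over to $\hat F_n$, even for smooth kernels.

**THEOREM 4.** Suppose that (F) holds, $F$ has compact support, and $b_n=n^{-\alpha}$ with $1/2<\alpha<1$. There is a sequence with $F_n\to F$ such that $\|\hat F_n-F_n\|_1=O(1/n)$ for every kernel satisfying (C).

PROOF. Use the layers (2.11). Let $h$ be the largest power of two with $h^2\le\nu^{2\alpha-1}$. Divide the layer into $h^2$ equal runs of consecutive points, numbered from the left. List the runs by the residues of their numbers mod $h$, each run from left to right.

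At time $n$, let $A$ be the union of the cells $((i-1)/\nu,i/\nu]$ belonging to the listed points of the layer. Then $N_n$ is within two of

$$G(x)=\nu F(x)+\nu\,\big|A\cap[0,F(x)]\big| .$$

Since $|A\cap[0,t]|=t|A|+O(1/h)$, we get $F_n\to F$.

The set $A$ consists of at most $h^2$ intervals, so $G'$ has total variation $O(\nu h^2)$. By Taylor's formula and (C), $\|K_{b_n}G-G\|_1\le Cb_n^2\nu h^2\le C$. Finally, $K_{b_n}N_n-N_n$ differs from $K_{b_n}G-G$ by at most four and vanishes outside a fixed bounded interval. ∎

## 3. Applications

A) *Dependent sampling and estimated bandwidths.* Theorem 1 applies to each sample path. Suppose that $K$ has a density and that, wp1, $F_n$ converges weakly to a distribution function and $b_n\ge n^{-\alpha}$ eventually, for some $0<\alpha<1$. Then $a_n\|\hat F_n-F_n\|_\infty\to0$ fails wp1 for $a_n=n/\log n$, whatever the dependence among the observations and however $b_n$ is selected.

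For $a_n=n$, (2.1) already excludes convergence to zero under (C). The proof of Theorem 2 of Boos (1986) needs the additional condition $a_n(b_n\log n/n)^{1/2}\to0$. This follows from his hypotheses when $a_n=n^{1/2}$, but not when $a_n=n$.

B) *Counts in adjacent cells.* Let $K$ put mass $1/2$ at each of $\pm1$. Then $2D_n$ is the largest difference between the counts in two adjacent intervals of length $b_n$ on the line. Suppose that points are placed one at a time in $[0,1]$, and that for every $n$ we compare adjacent intervals of length $n^{-\alpha}$. By Theorems 2 and 3, all these differences can be kept bounded if $3/5<\alpha<1$, and they cannot if $0<\alpha<3/5$.

C) *Statistical functions.* If $T$ is Lipschitz in the sup-norm, the sequence of Theorem 3 gives $T(\hat F_n)-T(F_n)=O(1/n)$. For an L-functional $T(F)=\int F^{-1}(t)J(t)\,dt$ with bounded $J$, we have Boos's bound $|T(\hat F_n)-T(F_n)|\le\|J\|_\infty\|\hat F_n-F_n\|_1$. The sequence of Theorem 4 therefore gives the same order for every kernel satisfying (C) when $1/2<\alpha<1$.

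## REFERENCES

Boos, D. D. (1986), "Rates of Convergence for the Distance Between Distribution Function Estimators," *Metrika*, 33, 197-202. Cited here in the version of Institute of Statistics Mimeo Series # 1390.

Clément, F., and Steinerberger, S. (2025), "Balanced Stick Breaking," preprint.

de Bruijn, N. G., and Erdős, P. (1949), "Sequences of Points on a Circle," *Proceedings of the Koninklijke Nederlandse Akademie van Wetenschappen*, 52, 14-17.

Fernholz, L. T. (1991), "Almost Sure Convergence of Smoothed Empirical Distribution Functions," *Scandinavian Journal of Statistics*, 18, 255-262.

Giné, E., and Nickl, R. (2009), "An Exponential Inequality for the Distribution Function of the Kernel Density Estimator, with Applications to Adaptive Estimation," *Probability Theory and Related Fields*, 143, 569-596.

Halász, G. (1981), "On Roth's Method in the Theory of Irregularities of Point Distributions," in *Recent Progress in Analytic Number Theory*, Vol. 2, London: Academic Press, 79-94.

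Korsky, S. (2026), preprint on the de Bruijn-Erdős consecutive-gap problem (cited from memory).

Schmidt, W. M. (1972), "Irregularities of Distribution, VII," *Acta Arithmetica*, 21, 45-50.

Shapiro, H. S. (1968), "A Tauberian Theorem Related to Approximation Theory," *Acta Mathematica*, 120, 279-292.

van der Corput, J. G. (1935), "Verteilungsfunktionen I, II," *Proceedings of the Koninklijke Akademie van Wetenschappen te Amsterdam*, 38, 813-821, 1058-1066.

Yukich, J. E. (1989), "A Note on Limit Theorems for Perturbed Empirical Processes," *Stochastic Processes and Their Applications*, 33, 163-173.
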